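# Order-optimal finite reduction of regularized equilibrium and fixed point problems for infinite families of nonself strictly pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Buong regularize a solvable system, consisting of an equilibrium problem and countably many nonself strictly pseudocontractive mappings, by a weighted series whose Lipschitz constants have a finite sum $\gamma$. We determine how many of the mappings must be kept in the worst case, with new nonnegative weights, to reproduce the regularized solutions for all parameters $\alpha\ge\gamma/\kappa$ within $\varepsilon\|u^*\|$, where $u^*$ is the minimum-norm solution. For dimension $2\le d\le\infty$, $1\le\kappa\le\infty$ and small $\varepsilon$, this number is, up to absolute constants,
$$\min\Big\{\frac{\kappa}{\varepsilon^2},\ \ \kappa^{1/3}\Big(\frac d\varepsilon\Big)^{2/3},\ \ \frac d\varepsilon\sqrt{\log\Big(2+\frac{\kappa\varepsilon}d\Big)},\ \ \frac d{\varepsilon^2}\Big\}.$$
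As an application, in each fixed finite dimension $d\ge2$, the worst-case number of mappings needed to reproduce all resolvents within $\varepsilon$ on a unit ball centred at a solution has exact order $\varepsilon^{-d-1}$.

**MSC:** 47H09; 47H05; 47J06; 41A46

**Keywords:** regularization path; strictly pseudocontractive mapping; equilibrium problem; sparsification; resolvent

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For a bifunction $G:C\times C\to\mathbb R$, put
$$\mathrm{EP}(G)=\{u\in C: G(u,v)\ge0\ \ \forall v\in C\}.$$

**Assumption A** For all $u,v,z\in C$, we have $G(u,u)=0$ and $G(u,v)+G(v,u)\le0$, the function $G(u,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}G(u+t(z-u),v)\le G(u,v)$.

Under this assumption, each $x\in H$ determines exactly one $z=T_0x\in C$ with $G(z,v)+\langle z-x,v-z\rangle\ge0$ for all $v\in C$. The mapping $T_0$ is firmly nonexpansive, and its fixed point set $F(T_0)$ is $\mathrm{EP}(G)$ [1].

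A mapping $T:C\to H$ is $\lambda$-strictly pseudocontractive [2], where $0\le\lambda<1$, precisely when $A=I-T$ satisfies
$$\langle Ax-Ay,x-y\rangle\ge\tfrac{1-\lambda}2\|Ax-Ay\|^2,\qquad x,y\in C. \tag{1.1}$$

By a *system* we mean a bifunction satisfying Assumption A, a nonempty finite or countable family of $\lambda_i$-strictly pseudocontractive mappings $T_i:C\to H$, $i\ge1$, and weights $\gamma_i>0$, such that
$$\mathcal S:=\mathrm{EP}(G)\cap\bigcap_{i\ge1}F(T_i)\ne\emptyset,\qquad \gamma:=\sum_{i\ge1}\gamma_iL_i<\infty,\qquad L_i:=\frac2{1-\lambda_i}.$$
Write $A_i=I-T_i$ and $A=A_0+\sum_{i\ge1}\gamma_iA_i$. Let $u^*$ be the point of $\mathcal S$ of least norm, and put $R=\|u^*\|$.

**Theorem 1.1** [3] *For every system and every $\alpha>0$, exactly one $u_\alpha\in C$ satisfies*
$$\langle Au_\alpha+\alpha u_\alpha,v-u_\alpha\rangle\ge0,\qquad\forall v\in C. \tag{1.2}$$
*Moreover, $u_\alpha\to u^*$ as $\alpha\to0$, and $\|u_\alpha-u_\beta\|\le R|\alpha-\beta|/\alpha$.*

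Kim and Buong [3] follow the *regularization path* $\alpha\mapsto u_\alpha$ by an iteration that evaluates the whole series at every step. The method of Maingé [4] also uses a series, and that of Ceng and Yao [5] uses an unboundedly growing number of mappings. This raises the question studied here:

*How many of the infinitely many mappings does the regularization path really need?*

Truncating the series gives no uniform answer. An essential mapping may occur arbitrarily late, and a term of very small weight can dominate once $\alpha$ is small enough. We therefore allow any subfamily and any new nonnegative weights, but the same weights must serve for all $\alpha$.

For a single $\alpha$, classical tools apply. In dimension $d$, the following form of Carathéodory's theorem reproduces $u_\alpha$ with $d+1$ terms.

**Theorem 1.2** (see [6]) *Let $(p_i)$ be a probability vector on a countable set, and let $\ell_i\in\mathbb R^N$ satisfy $\sum p_i\|\ell_i\|<\infty$. Then $\sum p_i\ell_i=\sum q_i\ell_i$ for a probability vector $(q_i)$ with at most $N+1$ nonzero entries.*

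In any dimension, Maurey's sampling argument [7] and Lemma 2.1 below approximate a single $u_\alpha$ within $\varepsilon R$ using $O(1+\gamma/(\alpha\varepsilon^2))$ terms. For all $\alpha$ at once, the closest earlier result known to us is linear.

**Theorem 1.3** [8, 9] *Let $M$ be a finite sum of symmetric positive semidefinite $d\times d$ matrices $M_i$, and let $0<\varepsilon<1$. There are $w_i\ge0$, only $O(d/\varepsilon^2)$ of them nonzero, such that $(1-\varepsilon)M\preceq\sum w_iM_i\preceq(1+\varepsilon)M$.*

This controls the path when $C=H$, $G=0$ and the $A_i$ are affine with symmetric linear parts. The literature on coresets, for example [10–12], approximates objective values for particular classes of losses, while [13] discretizes the parameter of a solution path. The operators in (1.2) may be nonlinear and need not be gradients.

In Section 2 we answer the question up to absolute constants, for dimension at least two, small $\varepsilon$, and every parameter range $\alpha\ge\gamma/\kappa$ with $1\le\kappa\le\infty$. The answer has four regimes. In Section 3 we treat all resolvents simultaneously in finite dimension. These are existence results: the weights are constructed from information about the original path, and no running time is claimed.

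## 2 Main results

Call $w=(w_i)_{i\ge1}$ *admissible* if $w_i\ge0$ and $\sum w_iL_i<\infty$, and let $|w|_0$ be the number of its nonzero entries. Put $A^w=A_0+\sum w_iA_i$, and let $u^w_\alpha$ solve (1.2) with $A^w$ in place of $A$.

For $d\in\{2,3,\dots,\infty\}$ and $\kappa\in[1,\infty]$, let $K(d,\kappa,\varepsilon)$ be the least $k\le\infty$ such that every system with $\dim H\le d$ has an admissible $w$ with $|w|_0\le k$ and
$$\|u_\alpha^w-u_\alpha\|\le\varepsilon R\qquad\text{for all positive }\alpha\ge\gamma/\kappa. \tag{2.1}$$
Thus $d=\infty$ places no restriction on $H$, and $\kappa=\infty$ asks for the entire path. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

We first give four lemmas for the upper bounds. For every admissible $w$, including $w=(\gamma_i)$, we use the conventions $u_0^w=u^*$ and $u^w_\infty=P_C0$. For $0\le\beta<\alpha\le\infty$, put $\vartheta(\alpha,\beta)=(\alpha-\beta)/(\alpha+\beta)$, with $\vartheta(\infty,\beta)=1$.

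**Lemma 2.1** *Let $w$ be admissible and $0\le\beta<\alpha\le\infty$. Then*

(i) $\|u^w_\alpha-u^w_\beta\|^2\le\vartheta(\alpha,\beta)\big(\|u_\beta^w\|^2-\|u_\alpha^w\|^2\big)$.

*If $\alpha<\infty$, then also*

(ii) $\sum_{i\ge1}\frac{\gamma_i}{L_i}\|A_iu_\alpha-A_iu_\beta\|^2\le\frac{(\alpha-\beta)^2}{4\alpha}R^2$;

(iii) $\alpha\|u^w_\alpha-u_\alpha\|\le\|A^wu_\alpha-Au_\alpha\|$ *and* $\alpha\|u_\alpha^w-P_C0\|\le\|A^w(P_C0)\|$.

*In particular, $\|u_\alpha^w\|\le R$, and $\alpha\mapsto u_\alpha^w$ is continuous on $(0,\infty]$.*

*Proof* For $\alpha=\infty$, (i) is the usual projection inequality. Let $\alpha<\infty$, $u=u^w_\alpha$ and $v=u_\beta^w$. Since $A^wu^*=0$, the point $v$ satisfies its variational inequality also when $\beta=0$. Adding the two inequalities and using (1.1), we get
$$\sum_{i\ge1}\frac{w_i}{L_i}\|A_iu-A_iv\|^2\le\langle\beta v-\alpha u,u-v\rangle=\frac{\alpha-\beta}2\big(\|v\|^2-\|u\|^2\big)-\frac{\alpha+\beta}2\|u-v\|^2.$$
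This proves (i), and hence the bound by $R$. The right side also equals $(\alpha-\beta)\langle v,v-u\rangle-\alpha\|u-v\|^2$, which is at most $(\alpha-\beta)^2R^2/(4\alpha)$. This proves (ii).

Adding the inequalities for $u$ and $u_\alpha$ gives $\alpha\|u-u_\alpha\|^2\le\langle A^wu_\alpha-Au_\alpha,u_\alpha-u\rangle$. For $c=P_C0$, we have $\alpha\|u-c\|^2\le\alpha\langle u,u-c\rangle\le\langle A^wc,c-u\rangle$. These two estimates yield (iii). □

**Lemma 2.2** *Let $\varepsilon>0$. In each case below there is a finite set $\mathcal N\subset J$ such that every admissible $w$ with $u^w_\alpha=u_\alpha$ on $\mathcal N$ satisfies $\|u^w_\alpha-u_\alpha\|\le\varepsilon R$ on $J$:*

(i) $J=(0,\infty)$, *with* $|\mathcal N|\le2/\varepsilon^2$;

(ii) $J=[a,e^\tau a]$, *where $a,\tau>0$, with* $|\mathcal N|\le2\lceil\sqrt\tau/\varepsilon\rceil$.

*Proof* Suppose the paths agree at $\beta<\alpha$. By our conventions they always agree at $0$ and $\infty$. Put $\Delta=\vartheta(\alpha,\beta)(\|u_\beta\|^2-\|u_\alpha\|^2)$. By Lemma 2.1(i), every intermediate point $v$ of either path satisfies
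$$\|v-u_\alpha\|^2+\|v-u_\beta\|^2\le\Delta.$$
Thus $v$ lies within $\sqrt{\Delta/2}$ of $(u_\alpha+u_\beta)/2$, and the paths differ by at most $\sqrt{2\Delta}$ on $[\beta,\alpha]$.

By Theorem 1.1 and Lemma 2.1, the function $\|u_\alpha\|^2$ is continuous and monotone on $[0,\infty]$. For (i), divide $[0,\infty]$ into at most $\lceil2/\varepsilon^2\rceil$ intervals on each of which it changes by at most $\varepsilon^2R^2/2$, and take the interior division points.

For (ii), put $n=\lceil\sqrt\tau/\varepsilon\rceil$. Take the points $ae^{j\tau/n}$, $0\le j\le n$, and add at most $n-1$ points so that $\|u_\alpha\|^2$ changes by at most $R^2/n$ between neighbours. Since $\vartheta(\alpha,\beta)\le\frac12\log(\alpha/\beta)$, we obtain $2\Delta\le\tau R^2/n^2\le\varepsilon^2R^2$. □

The next lemma gives Maurey's bound in many norms at once while preserving linear equations. Bansal [14] developed rounding that combines exact constraints with variance bounds. The use of a potential and a trace estimate to select a direction comes from discrepancy theory; see Pesenti and Vladu [15].

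**Lemma 2.3** *Let $(p_i)$ be a probability vector on a finite set, and let $\ell_i\in\mathbb R^N$, $N\ge0$. For $1\le j\le m$, let $v_{ij}$ belong to a Hilbert space $E_j$, with $\sum_ip_i\|v_{ij}\|^2\le V$, where $V>0$. For each integer $k\ge1$, there is a probability vector $q$ such that*
$$|q|_0\le k+2(N+m+1),\qquad\sum_iq_i\ell_i=\sum_ip_i\ell_i,\qquad\max_j\Big\|\sum_i(q_i-p_i)v_{ij}\Big\|^2\le\frac{5V}k.$$

*Proof* Put $a_i=\lfloor kp_i\rfloor$ and $c_{ij}=\|v_{ij}\|^2+V$. The compact polytope
$$Q=\Big\{x:\ a_i\le x_i\le a_i+1,\ \ \sum x_i=k,\ \ \sum x_i\ell_i=k\sum p_i\ell_i\Big\}$$
contains $kp$. Define
$$\Phi_j(x)=\Big\|\sum_i(x_i-kp_i)v_{ij}\Big\|^2+2\sum_ic_{ij}(x_i-a_i)(a_i+1-x_i).$$
Then $\Phi_j(kp)\le4kV$. Choose $\mu>0$ with $\log m\le\mu kV$, and let $x$ minimize $\Psi=\sum_je^{\mu\Phi_j}$ on $Q$. Comparison with $kp$ gives $\Phi_j(x)\le5kV$ for all $j$.

Let $J=\{i:a_i<x_i<a_i+1\}$, and suppose that $|J|\ge2(N+m+1)$. The conditions
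$$\sum h_i=0,\qquad\sum h_i\ell_i=0,\qquad\Phi_j'(x)h=0\quad(1\le j\le m)$$
define a subspace $W\subset\mathbb R^J$ of dimension at least $|J|/2$. Put $\mu_j=e^{\mu\Phi_j(x)}$, and give $\mathbb R^J$ the Euclidean norm $|h|^2=\sum_{i,j}\mu_jc_{ij}h_i^2$. With respect to this norm, the nonnegative quadratic form
$$\Omega(h)=\sum_j\mu_j\Big\|\sum_ih_iv_{ij}\Big\|^2$$
has trace less than $|J|$. Hence some $h\in W$ has $|h|=1$ and $\Omega(h)<2$. For small $|t|$ we have $x+th\in Q$, but the second derivative of $\Psi(x+th)$ at $0$ is $2\mu(\Omega(h)-2)<0$. This contradicts minimality.

Thus $|J|<2(N+m+1)$. The other coordinates of $x$ are nonnegative integers with sum at most $k$, so at most $k$ of them are nonzero. Take $q=x/k$. □

**Lemma 2.4** *Consider a system with finitely many mappings and $R>0$. Let $k,m\ge1$ be integers, let $0<\kappa_1<\infty$, and let $\mathcal N\subset(0,\infty)$ be finite. Suppose that $N=(m-1+|\mathcal N|)\dim H$ is finite, where $0\cdot\infty=0$. Then some $w\ge0$, with $\sum w_iL_i=\gamma$ and $|w|_0\le k+2(N+m+1)$, satisfies $u_\alpha^w=u_\alpha$ on $\mathcal N$ and*
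$$\|u_\alpha^w-u_\alpha\|^2\le\frac{20\kappa_1}{km^2}R^2\qquad\text{for all }\alpha\ge\gamma/\kappa_1.$$

*Proof* Put $p_i=\gamma_iL_i/\gamma$. Define $v_i:[0,1]\to H$ by $v_i(0)=0$ and
$$v_i(r)=\frac{\gamma}{L_i\alpha}A_iu_\alpha,\qquad\alpha=\frac\gamma{\kappa_1r^2}.$$
Let $0<r<s\le1$ correspond to $\alpha>\beta$. We have
$$v_i(s)-v_i(r)=\frac\gamma{L_i}\Big[\Big(\frac1\beta-\frac1\alpha\Big)A_iu_\beta+\frac1\alpha(A_iu_\beta-A_iu_\alpha)\Big].$$
Lemma 2.1(ii), for the pairs $(\beta,0)$ and $(\alpha,\beta)$, therefore gives
$$\Big(\sum_ip_i\|v_i(s)-v_i(r)\|^2\Big)^{1/2}\le\frac R2\Big(1-\frac\beta\alpha\Big)\Big(\sqrt{\frac\gamma\beta}+\sqrt{\frac\gamma\alpha}\Big)\le2R\sqrt{\kappa_1}\,(s-r).$$
The $v_i$ are continuous at $0$. Hence they are Lipschitz on $[0,1]$, and $\sum p_i\|v_i'\|^2\le4\kappa_1R^2$ almost everywhere.

Let $I_j=[(j-1)/m,j/m]$. Apply Lemma 2.3 with $v_{ij}=v_i'|_{I_j}\in L^2(I_j;H)$ and $V=4\kappa_1R^2/m$. For $\ell_i$ take the list of the vectors $v_i(j/m)$, $1\le j<m$, and $A_iu_\alpha/L_i$, $\alpha\in\mathcal N$.

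Set $w_i=\gamma q_i/L_i$. By Lemma 2.1(iii), the paths agree on $\mathcal N$. The function
$$Z(r)=\sum_i(q_i-p_i)v_i(r)=\alpha^{-1}(A^wu_\alpha-Au_\alpha)$$
vanishes at the left endpoint of each $I_j$. For $r\in I_j$, it follows that
$$\|Z(r)\|^2\le\frac1m\int_{I_j}\|Z'\|^2\le\frac{20\kappa_1R^2}{km^2}.$$
Lemma 2.1(iii) completes the proof. □

The lower bounds all come from one model. Let $C=H=\mathbb R^{D+1}$ have orthonormal basis $e_0,\dots,e_D$, and let $G=0$, so that $A_0=0$. Fix $b>0$ and put $n_l^\pm=e_0\pm be_l$ for $1\le l\le D$.

A *profile* is a nonzero, nonincreasing Lipschitz function $f:\mathbb R\to[0,\infty)$ that vanishes on $[100,\infty)$. A *term* is an operator
$$u\mapsto-cf(\langle n_l^\pm,u\rangle)\,n_l^\pm,\qquad c>0. \tag{2.2}$$
It is $1/\Lambda$-inverse strongly monotone, where $\Lambda=c(1+b^2)\operatorname{Lip}f$. Thus it equals $(\Lambda/2)(I-T)$ for a nonexpansive $T$ independent of $c$, and it contributes $\Lambda$ to $\gamma$. Every term vanishes at $100e_0$, so finitely many terms form a system with $R\le100$.

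Let $F_l^\pm$ be the sum of the functions $cf$ attached to $n_l^\pm$. Writing $u_\alpha=(x,y_1,\dots,y_D)$, we can express (1.2) as
$$x=\sum_l(\pi_l^++\pi_l^-),\qquad y_l=b(\pi_l^+-\pi_l^-),\qquad\alpha\pi_l^\pm=F_l^\pm(x\pm by_l). \tag{2.3}$$
Put $\Delta_l=F_l^+-F_l^-$. Reweighting preserves the form (2.3), and we mark reweighted quantities by a tilde. Finally, let $\rho_E(\xi)$ denote the length of $E\cap[\xi,\infty)$.

**Lemma 2.5** *For any nonnegative coefficients in this model:*

(i) *$y_l$ has the sign of $\Delta_l(x)$, and* $b|\Delta_l(x)|\le(\alpha+b^2\operatorname{Lip}F_l^++b^2\operatorname{Lip}F_l^-)|y_l|$;

(ii) *$x$ is a nonincreasing function of $\alpha$.*

*Proof* The number $y_l$ is the zero of the strictly increasing function $t\mapsto\alpha t-bF_l^+(x+bt)+bF_l^-(x-bt)$, whose value at $0$ is $-b\Delta_l(x)$. This proves (i).

Suppose that $\alpha'<\alpha$ and $x'<x$. Fix $l$. By symmetry, assume that the smaller of the two differences $(\pi_l^\pm)'-\pi_l^\pm$ is the one with the plus sign. Then $y_l'\le y_l$, so the last equation of (2.3) gives $(\pi_l^+)'\ge\pi_l^+$. Hence both differences are nonnegative. Summing over $l$ gives $x'\ge x$, a contradiction. □

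The next proof counts sign patterns, a method going back to Warren [16]. We use a standard consequence of Sauer's lemma [17]: for $1\le k\le n$, the vectors $z$ of a subspace of $\mathbb R^n$ of dimension at most $k$ determine at most $(en/k)^k$ different sets $\{i:z_i>0\}$.

**Lemma 2.6** *Let $D\le d-1$ and $B$ be positive integers, and let $h\in\{1,2,4,8,\dots\}$. Suppose that*
$$1\le b^2\le D,\qquad b^2B\le\kappa,\qquad10^5\varepsilon\le\frac b{\sqrt D\,Bh^{3/2}}.$$
*Then $K(d,\kappa,\varepsilon)\ge DBh/200$.*

*Proof* Put $N=Bh$ and $n=DN$. Divide $[1,2]$ into $N$ equal cells with midpoints $x_j$, and group them into $B$ blocks of $h$ consecutive cells. Let $\psi_j(\xi)=(\frac1{2N}-|\xi-x_j|)_+$.

Let $\mathcal H$ consist of the rows of a Hadamard matrix of order $h$ and their negatives. Its convex hull contains the Euclidean unit ball, because the coefficients of $z$ in the basis of rows have $\ell^1$-norm at most $\|z\|$. Consider the profiles
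$$f_*=\rho_{(-\infty,1]\cup[2,100]},\qquad f_{W,\omega}=\rho_W+\sum_{x_j\in W}\omega_j\psi_j,$$
where $W$ is a block and $\omega\in\mathcal H$ is indexed by the cells of $W$. The slopes of $f_{W,\omega}$ are $0$ and $-2$. Attaching each profile to each $n_l^\pm$ gives a fixed list of $2D(2N+1)\le6n$ mappings.

Let $\sigma\in\{-1,1\}^{D\times N}$. Taking one convex combination of the $f_{W,\omega}$ for each block and each direction, we obtain from this list a system with
$$F_l^\pm(\xi)=\frac1{2D}\Big((100-\xi)_+\pm\frac1{\sqrt h}\sum_j\sigma_{lj}\psi_j(\xi)\Big),\qquad\gamma\le(1+b^2)(2B+1)\le6\kappa.$$
At $\alpha=24$ we have $x\ge2$. Indeed, if $x<2$, then for each $l$ one of $x\pm by_l$ is less than $2$, and (2.3) gives the contradiction $24x\ge49$.

Let $w$ satisfy (2.1). For $\alpha\ge24$, the two paths differ by at most $100\varepsilon\le1/(4N)$. Since $\tilde x$ is continuous and tends to $0$ as $\alpha\to\infty$, for each $j$ there is $\alpha_j\ge24$ at which $\tilde x=x_j$. At this parameter,
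$$|x-x_j|\le\frac1{4N},\qquad\sigma_{lj}\Delta_l(x)\ge\frac1{4ND\sqrt h}.$$
Also $x\ge1$, so Lemma 2.1(iii) gives $\alpha_j\le\|A(0)\|=100$. As $\operatorname{Lip}F_l^\pm\le1/D$, Lemma 2.5(i) yields
$$\sigma_{lj}y_l\ge\delta:=\frac b{408ND\sqrt h}.$$
Since $100\varepsilon\le\delta\sqrt D/2$, at most $D/4$ indices $l$ have $\sigma_{lj}\tilde y_l\le0$ at $\alpha_j$. By Lemma 2.5(i), the sign pattern of $(\tilde\Delta_l(x_j))_{l,j}$, with zero counted as negative, differs from $\sigma$ in at most $n/4$ places.

Put $k=K(d,\kappa,\varepsilon)$. Then $k\ge1$, since $w=0$ fails at $\alpha=24$, and we may assume $k\le n$. The array $(\tilde\Delta_l(x_j))$ depends linearly on the weights on our fixed list. Hence weights with at most $k$ nonzero entries produce at most $\binom{6n}k(en/k)^k$ patterns. By Hoeffding's inequality, each pattern lies within Hamming distance $n/4$ of at most a fraction $e^{-n/8}$ of all $\sigma$. Every $\sigma$ is covered, so
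$$\frac kn\log\frac{6e^2n^2}{k^2}\ge\frac18.$$
The left side increases with $k/n\in(0,1]$ and is less than $0.08$ at $1/200$. The claim follows. □

**Lemma 2.7** *Let $D\le d-1$ and $N$ be positive integers. Suppose that*
$$1\le\tau\le N/2,\qquad4NDe^{6\tau}\le\kappa,\qquad\varepsilon\le\frac{\sqrt\tau}{800N}.$$
*Then $K(d,\kappa,\varepsilon)\ge DN/3$.*

*Proof* Put $z=\tau/N$ and $b^2=D/(4\tau)$. For $0\le j\le N$, define
$$\alpha_j=e^{-6zj},\qquad x_j=1+\frac jN,\qquad\xi_j^\pm=x_j\pm\frac{(-1)^j}{4N},\qquad p_j^\pm=\frac{x_j\pm(-1)^jz}{2D}.$$
We have $\xi_{j+1}^\pm-\xi_j^\pm\ge1/(2N)$. Since $1/N\le z\le1/2$, we also have $p_{j+1}^\pm/p_j^\pm\le1+6z$. Thus $\alpha_jp_j^\pm$ decreases with $j$.

For every $l$, let $F_l^\pm$ interpolate linearly between the points $(\xi_j^\pm,\alpha_jp_j^\pm)$ and $(100,0)$, and extend it by constants. This function is a positive combination of profiles $\rho_I$, with $I$ a bounded interval. The coefficients sum to at most $2Np_0^\pm\le3N/(2D)$. Using these profiles as separate terms, we obtain a system with
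$$\gamma\le3N(1+b^2)\le4ND.$$
In particular, every $\alpha_j$ is at least $\gamma/\kappa$. Substitution in (2.3) shows that the solution at $\alpha_j$ is
$$x=x_j,\qquad y_l=(-1)^j\delta,\qquad\delta=\frac{bz}D=\frac{\sqrt\tau}{2N\sqrt D}.$$

Let $w$ satisfy (2.1), and let $\tilde x_j$ be the first coordinate of $u^w_{\alpha_j}$. Since $100\varepsilon\le\delta\sqrt D/4$, at most $D/16$ indices $l$ have $(-1)^j\tilde y_l\le0$ at $\alpha_j$. By Lemma 2.5, we have $\tilde x_0\le\dots\le\tilde x_N$, and
$$\tilde\Delta_l(\tilde x_j)\tilde\Delta_l(\tilde x_{j+1})<0$$
for at least $7DN/8$ pairs $(l,j)$.

Suppose $w$ keeps $k_l$ terms in the directions $n_l^\pm$. Then $\tilde\Delta_l$ is continuous and piecewise affine, has at most $2k_l$ breakpoints, and is constant on its unbounded pieces. It therefore changes sign at most $2k_l$ times. Hence $2|w|_0\ge7DN/8$. □

We can now prove the main theorem.

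**Theorem 2.8** *Let $d\in\{2,3,\dots,\infty\}$, $1\le\kappa\le\infty$ and $0<\varepsilon\le10^{-5}$. Then*
$$K(d,\kappa,\varepsilon)\asymp\min\Big\{\frac{\kappa}{\varepsilon^2},\ \ \kappa^{1/3}\Big(\frac d\varepsilon\Big)^{2/3},\ \ \frac d\varepsilon\sqrt{\log\Big(2+\frac{\kappa\varepsilon}d\Big)},\ \ \frac d{\varepsilon^2}\Big\}. \tag{2.4}$$
*The upper bound is attained by weights with $\sum w_iL_i\le\gamma$. The lower bound holds already for $C=H$, $G=0$ and nonexpansive $T_i$. Moreover, $K(d,\infty,\varepsilon)\le2d/\varepsilon^2+1$.*

*Proof* We begin with the upper bound. If $R=0$, all paths vanish and $w=0$ suffices.

Let $d<\infty$, and take $\mathcal N$ from Lemma 2.2(i). Apply Theorem 1.2 to $p_i=\gamma_iL_i/\gamma$ and the uniformly bounded vectors $\ell_i=(A_iu_\alpha/L_i)_{\alpha\in\mathcal N}$. The weights $w_i=\gamma q_i/L_i$ satisfy $A^wu_\alpha=Au_\alpha$ on $\mathcal N$. Lemmas 2.1(iii) and 2.2(i) give the bound $2d/\varepsilon^2+1$.

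For the other three bounds, let $\kappa<\infty$. By Lemma 2.1, deleting the terms with $i>n$ changes the path on $\alpha\ge\gamma/\kappa$ by at most $(\kappa R/\gamma)\sum_{i>n}\gamma_iL_i$, which tends to $0$. Deletion increases neither $\gamma$ nor $R$. At the cost of halving $\varepsilon$, we may therefore assume that the family is finite. We use Lemma 2.4 in three ways.

(a) Take $\kappa_1=\kappa$, $m=1$, $\mathcal N=\emptyset$ and $k=\lceil20\kappa/\varepsilon^2\rceil$. This gives the first bound in every dimension.

(b) For the second bound we may assume $\kappa\ge d\varepsilon^2$, since otherwise the first is smaller. Take $\kappa_1=\kappa$, $\mathcal N=\emptyset$, $m=\lceil(\kappa/(d\varepsilon^2))^{1/3}\rceil$ and $k=20dm$. Then (2.1) holds, and $|w|_0\lesssim dm\lesssim\kappa^{1/3}(d/\varepsilon)^{2/3}$.

(c) For the third bound we may assume $\kappa>d/\varepsilon$, since otherwise the second is at most $d/\varepsilon$. Take $\kappa_1=d/\varepsilon$, $m=\lceil1/\varepsilon\rceil$ and $k=20dm$. Let $\mathcal N$ be given by Lemma 2.2(ii) for $[\gamma/\kappa,\gamma/\kappa_1]$. That lemma controls this interval, and Lemma 2.4 controls all larger parameters. Thus (2.1) holds with
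$$|w|_0\lesssim\frac d\varepsilon\Big(1+\sqrt{\log(\kappa\varepsilon/d)}\Big).$$

For the lower bound, put $\eta=10^5\varepsilon\le1$ and $D_0=d-1$. Since $K$ is nondecreasing in $\kappa$, the case $d=\kappa=\infty$ follows from Case 1 below. We exclude it from now on.

*Case 1: $\kappa\le D_0\eta^2$.* Apply Lemma 2.6 with $D=\lfloor\kappa/\eta^2\rfloor$, $b^2=\min\{\kappa,D\}$ and $B=h=1$. It gives $K\gtrsim\kappa/\varepsilon^2$.

*Case 2: $D_0\eta^2\le\kappa\le D_0/\eta$.* Put
$$D=D_0,\qquad b^2=\min\{\kappa,D\},\qquad B=\lfloor\kappa/b^2\rfloor,\qquad h_*=\Big(\frac b{\sqrt D\,B\eta}\Big)^{2/3}.$$
If $\kappa\le D$, then $B=1$ and $b/\sqrt D\ge\eta$. Otherwise $b=\sqrt D$ and $B\le1/\eta$. In both cases $h_*\ge1$. Let $h$ be the largest power of two not exceeding $h_*$. Since $b^2B\ge\kappa/2$, Lemma 2.6 gives
$$K\gtrsim DBh_*=(b^2B)^{1/3}(D/\eta)^{2/3}\gtrsim\kappa^{1/3}(d/\varepsilon)^{2/3}.$$

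*Case 3: $\kappa>D_0/\eta$.* Case 2 and monotonicity give $K\gtrsim d/\varepsilon$. This suffices if $\Lambda:=\log(2+\kappa\varepsilon/d)\le8$. Otherwise, put
$$\tau=\min\{\Lambda/8,\eta^{-2}\},\qquad N=\big\lfloor\sqrt\tau/(800\varepsilon)\big\rfloor.$$
Then $\tau\ge1$, $N\ge\lfloor125\tau\rfloor\ge2\tau$, and
$$4ND_0e^{6\tau}\le\frac d{200\varepsilon}e^\Lambda\le\kappa.$$
Lemma 2.7 gives $K\gtrsim d\sqrt\tau/\varepsilon$. This is at least a constant times the smaller of the last two terms of (2.4). □

**Remark** Each term of (2.4) governs one range of $\kappa\ge1$.

| Range of $\kappa$ | Order of $K$ |
|---|---|
| $\kappa\le d\varepsilon^2$ | $\kappa/\varepsilon^2$ |
| $d\varepsilon^2\le\kappa\le d/\varepsilon$ | $\kappa^{1/3}(d/\varepsilon)^{2/3}$ |
| $d/\varepsilon\le\kappa\le(d/\varepsilon)e^{1/\varepsilon^2}$ | $(d/\varepsilon)\sqrt{\log(2+\kappa\varepsilon/d)}$ |
| $\kappa\ge(d/\varepsilon)e^{1/\varepsilon^2}$ | $d/\varepsilon^2$ |

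Since $\sum w_iL_i\le\gamma$, every choice of iteration parameters allowed by [3, Theorem 2.6] for the original system remains allowed for the reduced one.

## 3 Application

We now let the centre of the regularization vary. For $a\in H$ and $\alpha>0$, let $J^w_\alpha a$ be the point $u\in C$ such that
$$\langle A^wu+\alpha(u-a),v-u\rangle\ge0,\qquad\forall v\in C.$$
Write $J_\alpha$ when $w=(\gamma_i)$. These resolvents are nonexpansive and fix every point of $\mathcal S$.

Let $K^*(d,\varepsilon)$ be the least $k$ with the following property. For every system with $\dim H\le d$, every $y\in\mathcal S$ and every $\rho>0$, some admissible $w$ with $|w|_0\le k$ satisfies
$$\|J^w_\alpha a-J_\alpha a\|\le\varepsilon\rho\qquad\text{whenever }\alpha>0\text{ and }\|a-y\|\le\rho. \tag{3.1}$$

**Theorem 3.1** *For every integer $d\ge2$, there are $c_d,C_d>0$ such that*
$$c_d\,\varepsilon^{-d-1}\le K^*(d,\varepsilon)\le C_d\,\varepsilon^{-d-1},\qquad0<\varepsilon\le10^{-5}.$$
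*The lower bound holds already when $C=\mathbb R^d$, $G=0$ and the $T_i$ are projections onto half-spaces.*

*Proof* By translation and dilation, take $y=0$ and $\rho=1$.

*Upper bound.* Put $\delta=\varepsilon/6$, and choose a $\delta$-net $E$ of the unit sphere with $O_d(\delta^{1-d})$ points. For $b\in E$, the curve $\alpha\mapsto J_\alpha b-b$ is the path of a translated system with $R\le1$. Lemma 2.2(i) assigns to it at most $2/\delta^2$ parameters.

As in Theorem 2.8, Theorem 1.2 provides $w$ with $|w|_0\le2d|E|/\delta^2+1$ such that $A^w=A$ at all the corresponding points $J_\alpha b$. For every $\alpha>0$, the two resolvents then differ by at most $\delta$ on $E$, and by at most $3\delta$ on the sphere.

Let $\|a\|\le1$ and $u=J_\alpha a$. If $u=a$, then $J_\beta a=a$ for all $\beta$. Theorem 1.1 then gives $a\in\mathcal S$, so $J^w_\alpha a=a$.

Otherwise, choose $t\ge1$ such that $b=u+t(a-u)$ is a unit vector. Then $u=J_{\alpha/t}b$. The point $\tilde u=J^w_{\alpha/t}b$ lies within $3\delta$ of $u$, and
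$$\tilde u=J^w_\alpha\tilde a,\qquad\text{where }\tilde a=a+(1-1/t)(\tilde u-u).$$
Therefore $\|J^w_\alpha a-u\|\le\|a-\tilde a\|+\|\tilde u-u\|\le6\delta=\varepsilon$.

*Lower bound. Step 1: nested polytopes.* Put
$$\theta=200\varepsilon,\qquad m=\lfloor\theta^{-2}\rfloor,\qquad r_j=\tfrac12(1-\theta^2/2)^j\quad(j\ge-1).$$
Then $1/4\le r_j\le1/2$ for $0\le j\le m$. Let $\mathbb B_j$ be the closed ball of radius $r_j$ about $0$.

Choose a $65\theta$-separated subset $X$ of the unit sphere with $|X|\ge c_d'\theta^{1-d}$. For each $\nu\in X$, choose a unit vector $\nu'$ at angle $\varphi=\arcsin(\theta/8)$ from $\nu$. Extend $X$ and $\{\nu':\nu\in X\}$ to maximal $\theta$-separated subsets $E_0$ and $E_1$ of the sphere. For $0\le j\le m$, the *half-spaces of stage $j$* are
$$\{u:\langle n,u\rangle\le r_j\},\qquad n\in E_{j\bmod2}.$$
Let $Q_j$ be their intersection. Maximality gives $\mathbb B_j\subset Q_j\subset\mathbb B_{j-1}$, so the $Q_j$ decrease. For $\|a\|\le1$, the projection inequality gives
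$$\|P_{Q_j}a-P_{\mathbb B_j}a\|^2\le\operatorname{dist}(a,\mathbb B_j)^2-\operatorname{dist}(a,Q_j)^2\le2(r_{j-1}-r_j)\le\theta^2. \tag{3.2}$$

Let $\nu\in X$. For even $j$, we have $P_{Q_j}\nu=r_j\nu$. For odd $j$, the projection of $\nu$ onto the stage-$j$ half-space with normal $\nu'$ is
$$p=r_j\nu'+(\nu-\nu'\cos\varphi).$$
The vector in parentheses is orthogonal to $\nu'$ and has norm $\theta/8$. If $n\in E_1\setminus\{\nu'\}$ and $s=\|n-\nu'\|\ge\theta$, then
$$\langle n,p\rangle\le r_j(1-s^2/2)+s\theta/8\le r_j.$$
Hence $p=P_{Q_j}\nu$. Its distance from the line $\mathbb R\nu$ is $(\cos\varphi-r_j)\theta/8\ge\theta/32$. Consequently,
$$\|P_{Q_j}\nu-P_{Q_{j-1}}\nu\|\ge\theta/32>6\varepsilon,\qquad\nu\in X,\ 1\le j\le m. \tag{3.3}$$

*Step 2: the weights.* List the half-spaces of all stages as $H_1,\dots,H_M$, and put $T_i=P_{H_i}$. For $s\in[0,\infty)^M$, let $U_sa$ minimize
$$\|u-a\|^2+\sum_is_i\operatorname{dist}(u,H_i)^2.$$
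Then $J^w_\alpha=U_{w/\alpha}$. Let $P_I$ be the projection onto $\bigcap_{i\in I}H_i$. There is $\Gamma>1$ such that, for every $I$ and all $\|a\|\le1$,
$$s_i\ge\Gamma\ \ (i\in I),\quad s_i\le\Gamma^{-1}\ \ (i\notin I)\quad\Longrightarrow\quad\|U_sa-P_Ia\|\le\varepsilon. \tag{3.4}$$
Indeed, otherwise there would be counterexamples with $\Gamma\to\infty$, with $I$ fixed, and with centres converging to some $a$. The minimizers have norm at most $1$. Comparing their objective values with that of $P_Ia$ shows that each limit point lies in $\bigcap_{i\in I}H_i$ and is no farther from $a$ than $P_Ia$. It therefore equals $P_Ia$, a contradiction.

Give every half-space of stage $j$ the weight $\Gamma^{-2(M+1)j}$, and let $w$ satisfy (3.1). For fixed $j$, consider the parameters
$$\alpha=\Gamma^{-2(M+1)j-2l-1},\qquad0\le l\le M.$$
By (3.4), each corresponding $J_\alpha$ is within $\varepsilon$ of $P_{Q_j}$ on the unit ball. The $M+1$ intervals $(\alpha/\Gamma,\alpha\Gamma)$ are disjoint, so one of them contains no $w_i$. Call its parameter $\alpha_j$, and put $I_j=\{i:w_i\ge\Gamma\alpha_j\}$.

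The sets $I_0\subset\dots\subset I_m$ lie in the support of $w$. By (3.1), (3.2) and (3.4),
$$\|P_{I_j}a-P_{Q_j}a\|\le3\varepsilon,\qquad\|P_{I_j}a-P_{\mathbb B_j}a\|\le2\theta\qquad(\|a\|\le1). \tag{3.5}$$

*Step 3: counting.* Fix $\nu\in X$ and $1\le j\le m$, and put $q=P_{I_j}\nu$. By (3.3) and (3.5), $q\ne P_{I_{j-1}}\nu$. Hence $q$ lies on the boundary of some $H_i$ with $i\in I_j\setminus I_{j-1}$. Otherwise $q$ would be a local, and thus a global, minimizer of the distance to $\nu$ on the larger intersection.

Let $n$ be the outer unit normal of this $H_i$, and put $a=q+n/4$. Since $\|q-r_j\nu\|\le2\theta$, we have $\|a\|\le1$. Also $P_{I_j}a=q$, so $p=P_{\mathbb B_j}a$ satisfies $\|p-q\|\le2\theta$.

Thus $a-p$ is within $2\theta$ of $n/4$. In particular, $a\notin\mathbb B_j$, and the common direction $e$ of $p$ and $a-p$ satisfies $\|e-n\|\le16\theta$. Moreover, $r_j\|e-\nu\|\le4\theta$. It follows that $\|n-\nu\|\le32\theta$.

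Since $X$ is $65\theta$-separated, the index $i$ determines $\nu$. It also determines $j$, because $i\in I_j\setminus I_{j-1}$. Therefore $|w|_0\ge m|X|\ge c_d\,\varepsilon^{-d-1}$. □

**Remark** The lower bounds in Theorems 2.8 and 3.1 use finite families. They hold equally for countably infinite ones: repeat one mapping infinitely often and split its weight among the copies.
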